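# The first-order complexity of generalized potential games with convex subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to absolute constants, the dimension-free first-order complexity of finding an ε-Nash equilibrium in generalized potential games with convex player subproblems and a linear forcing function. For small ε, it is the complexity of one subproblem times Δ/ε, where Δ bounds the decrease of the potential. This gives order $\varepsilon^{-3/2}$ for Lipschitz gradients and $\varepsilon^{-3}$ for nonsmooth Lipschitz objectives. A decomposition algorithm attains the bound for any number of players, without joint convexity. In high dimension no centralized randomized algorithm does better, even for two players with the same objective. For smooth exact potential games, the optimal order remains $\varepsilon^{-3/2}$ when the shared constraints are smooth, playerwise convex black boxes, given a strictly feasible start and the Mangasarian–Fromovitz condition.

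**Keywords** Generalized potential game · Decomposition · Oracle complexity · Lower bound

## 1 Introduction

Consider $N$ players, with strategies $x^\nu\in\mathbb R^{n_\nu}$. We write $x=(x^\nu,x^{-\nu})$ for the strategy profile. Player $\nu$ faces the problem

$$\min_{y}\ \theta_\nu(y,x^{-\nu})\quad\text{subject to}\quad y\in X_\nu(x^{-\nu}).\tag{1}$$

A feasible profile $x$ is an *ε-equilibrium* if

$$\operatorname{gap}(x):=\max_\nu\Big[\theta_\nu(x)-\min_{y\in X_\nu(x^{-\nu})}\theta_\nu(y,x^{-\nu})\Big]\le\varepsilon .$$

Facchinei, Piccialli and Sciandrone [5] introduced generalized potential games (GPGs). In these games the constraints are shared, and a single function $P$ decreases whenever a player improves. They proved that, for convex subproblems and under continuity assumptions, the cluster points of a regularized Gauss-Seidel method are equilibria. Neither $P$ nor the joint feasible set has to be convex.

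Their case for decomposition rests in part on two observations. The subproblems (1) can be easy when minimizing $P$ is hard, and the equilibria form a larger target than the minimizers of $P$. This leaves a basic question: how hard is it to hit that target, and can a central planner do it faster than the players?

We answer this question for first-order methods. Suppose that each subproblem has a convex feasible set of diameter at most $D$. Suppose also that its objective is $\mu$-strongly convex, with $\mu\ge0$, and has a gradient that is Hölder continuous with constant $L$ and exponent $s\in[0,1]$. Put

$$R=\min\{D,\sqrt{\varepsilon/\mu}\},\qquad I(\varepsilon)=\Big(\frac{LR^{1+s}}{\varepsilon}\Big)^{2/(1+3s)},\tag{2}$$

with $R=D$ if $\mu=0$. The quantity $I(\varepsilon)$ is the classical complexity of one convex problem on a ball of radius $R$ [6, 11].

Our main result (Theorems 4.2 and 6.5) concerns GPGs with a linear forcing function, whose potential can decrease by at most $\Delta$. For an absolute constant $c>0$, and throughout the range

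$$0<\varepsilon\le c\min\{\Delta,LD^{1+s}\},\qquad 0\le\mu\le cLD^{s-1},\tag{3}$$

the dimension-free complexity, measured in rounds of first-order evaluations, is

$$\Theta\Big(\frac{\Delta}{\varepsilon}\,I(\varepsilon)\Big).\tag{4}$$

The main special cases follow; the last two assume $\varepsilon\le\mu D^2$.

| Subproblems | Complexity |
|---|---|
| convex, $s=1$ | $\Delta\sqrt L\,D\,\varepsilon^{-3/2}$ |
| convex, $s=0$ | $\Delta L^2D^2\,\varepsilon^{-3}$ |
| strongly convex, $s=1$ | $\Delta\sqrt{L/\mu}\;\varepsilon^{-1}$ |
| strongly convex, $s=0$ | $\Delta L^2\mu^{-1}\varepsilon^{-2}$ |

The upper bound is attained by a method in which one player moves at a time. The lower bound applies to all randomized centralized algorithms, even those that evaluate the full gradient of $P$ at many points per round. We also prove that order $\Delta/\varepsilon$ rounds remain necessary when exact, possibly regularized, best responses are supplied by the oracle.

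The closest earlier bounds that we know concern smooth games. Anagnostides et al. [1] obtain $O(\varepsilon^{-2})$ gradient steps without shared constraints. Jordan and Kamgarpour [7] obtain $O(\varepsilon^{-3})$ with playerwise convex shared constraints accessed through their gradients, under a Mangasarian–Fromovitz condition. As counts of evaluations, both are improved here to $O(\varepsilon^{-3/2})$, which is optimal. The methods of [1, 7] need no coordination, whereas our players must agree on who moves. The lower bound $\Omega(\varepsilon^{-2})$ of Carmon et al. [3] concerns stationary points, and (4) shows that it does not extend to equilibria.

The upper bound in Sect. 4 combines two known ideas: finiteness of ε-improvement paths [9, 14] and acceleration [12]. The main new result is the lower bound. It borrows the following tools:

- the shifted maximum function of Nemirovski [10], with local smoothing as in [6];
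- random rotations of chains of coordinates [3, 16];
- the insertion of convex chains into a nonconvex one, used for minimax problems in [8, 13, 17].

What is needed here, beyond these tools, is a potential that is convex for *each* player and makes one player traverse the same bounded set many times.

Section 2 fixes the model and Sect. 3 discusses it. Sections 4 and 5 give algorithms for known and for black-box constraints. Section 6 proves the lower bounds.

## 2 Generalized potential games

All norms are Euclidean. We use the definition of [5] with the identity as forcing function. Any linear forcing function reduces to this one by rescaling $P$.

**Definition 2.1** The game (1) is a *GPG* if the following conditions hold.

(a) There are closed sets $D_\nu$ and $X$ such that $X_\nu(x^{-\nu})=\{y\in D_\nu:(y,x^{-\nu})\in X\}$.

(b) There is a continuous function $P$ such that a feasible unilateral move that lowers the mover's objective by $a>0$ lowers $P$ by at least $a$.

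The potential is *exact* if every unilateral move in $\prod_\nu D_\nu$ changes $P$ and the mover's objective by the same amount. A point is *feasible* if it belongs to $X\cap\prod_\nu D_\nu$.

We consider the following assumptions, where A1 and A2 refer to every player and every feasible $x$.

**A1** The set $X_\nu(x^{-\nu})$ is convex and has diameter at most $D$. On it, $\theta_\nu(\cdot,x^{-\nu})$ is continuous and $\mu$-strongly convex, with $\mu\ge0$.

**A2** On this set there is a selection of subgradients, written $\nabla_\nu\theta_\nu$, such that
$$\|\nabla_\nu\theta_\nu(y,x^{-\nu})-\nabla_\nu\theta_\nu(y',x^{-\nu})\|\le L\|y-y'\|^s\qquad(y\ne y').$$

**A3** A feasible point $x_0$ is given, and $P(x_0)-P(x)\le\Delta$ for every feasible $x$.

For $s=0$, A2 covers nonsmooth objectives with subgradients of norm at most $L/2$. Inner semicontinuity of $X_\nu(\cdot)$ is not assumed.

Except in Sect. 5 and Corollary 6.7, an algorithm knows the sets, the constants and $x_0$, and it learns about the objectives through *calls*. A *round* is a batch of calls chosen from the answers of earlier rounds. All other computations, including projections onto known convex sets, are free.

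Our upper bounds use one call per player per round, returning only that player's objective value and partial subgradient. Our lower bounds allow any prescribed number $B$ of calls per round, each returning $P$ and its full gradient at an arbitrary point of $\prod_\nu D_\nu$. They apply to arbitrary measurable randomized algorithms. As usual for dimension-free bounds, the dimension of the hard instances depends on the accuracy.

## 3 Discussion and examples

### 3.1 Equilibria are a larger target than stationary points

Suppose that the feasible set is a product $\mathcal D=\prod_\nu D_\nu$ and that $P$ is a differentiable exact potential. Let

$$\operatorname{res}(x)=\operatorname{dist}\big(0,\nabla P(x)+N_{\mathcal D}(x)\big),$$

where $N_{\mathcal D}$ is the normal cone. Under A1, a unilateral move of length $a$ gains at most $a\operatorname{res}(x)-\mu a^2/2$. Hence

$$\operatorname{gap}(x)\le D\operatorname{res}(x),\qquad \operatorname{gap}(x)\le\frac{\operatorname{res}(x)^2}{2\mu}\quad(\mu>0).\tag{5}$$

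The first inequality suggests finding an equilibrium by driving the residual below $\varepsilon/D$. Corollary 6.6 shows that this takes order $\varepsilon^{-2}$ rounds in the worst case, even for smooth playerwise convex potentials. Aiming directly at the gap is therefore strictly cheaper.

### 3.2 Why the product in (4) is not automatic

A centralized method might work on many subproblems at once. This happens when $P$ and the feasible set are jointly convex, as in the flow control model of [5]: one convex minimization then suffices.

Nor can we simply recycle a hard nonconvex function $F$ with Lipschitz gradient. The potential $F(\zeta)+K\|\zeta-\omega\|^2$ is convex in each of $\zeta$ and $\omega$ for large $K$. However, both subproblems are well conditioned, so the factor $I(\varepsilon)$ disappears.

Our construction adds a third variable $\xi$, in which hard convex problems are solved one after another. Each solution reveals a hidden direction, along which $\zeta$ can take a step of length about $\sqrt\varepsilon$. That step records the success, releases $\xi$, and activates the next problem. The hidden directions are orthogonal, so about $1/\varepsilon$ records fit in a unit ball. The main task is to show that this mechanism creates no unintended approximate equilibria.

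## 4 The case of N players with known constraints

We first recall an accelerated scheme; see [4, 12, 15]. We include its short analysis in the form needed here and in Sect. 5.

Let $\varphi$ be continuous and convex on a compact convex set $S$. Suppose that a call at $w\in S$ yields a continuous convex function $\varphi_w$ with

$$\varphi_w(y)\le\varphi(y)\le\varphi_w(y)+\tfrac\Lambda2\|y-w\|^2+\eta\qquad(y\in S).\tag{6}$$

Starting from $y_0=v_0\in S$, set $\alpha_i=2/(i+1)$ and

$$\begin{aligned}
w_i&=(1-\alpha_i)y_{i-1}+\alpha_iv_{i-1},\\
v_i&=\arg\min_{v\in S}\big\{\varphi_{w_i}(v)+\tfrac{\Lambda\alpha_i}{2}\|v-v_{i-1}\|^2\big\},\\
y_i&=(1-\alpha_i)y_{i-1}+\alpha_iv_i .
\end{aligned}\tag{7}$$

**Lemma 4.1** *If $S$ lies within distance $\rho>0$ of $y_0$, then*
$$\varphi(y_k)-\min_S\varphi\le 2\Lambda\rho^2/k^2+k\eta .$$
*If $\varphi$ has subgradients as in A2, then linear models with a suitable $\Lambda$ give an error of at most $5L\rho^{1+s}k^{-(1+3s)/2}$.*

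*Proof* Let $y^*$ be a minimizer, $e_i=\varphi(y_i)-\varphi(y^*)$ and $d_i=\|y^*-v_i\|^2$. By (6) and convexity,

$$\varphi(y_i)\le(1-\alpha_i)\varphi(y_{i-1})+\alpha_i\big[\varphi_{w_i}(v_i)+\tfrac{\Lambda\alpha_i}2\|v_i-v_{i-1}\|^2\big]+\eta .$$

The problem defining $v_i$ is strongly convex, so the bracket is at most $\varphi(y^*)+\frac{\Lambda\alpha_i}2(d_{i-1}-d_i)$. Thus

$$e_i\le(1-\alpha_i)e_{i-1}+\tfrac{\Lambda\alpha_i^2}2(d_{i-1}-d_i)+\eta .$$

Divide by $\alpha_i^2$ and sum, using $\alpha_1=1$ and $(1-\alpha_i)/\alpha_i^2\le\alpha_{i-1}^{-2}$. This proves the first claim.

Under A2, the linearization error at distance $r$ is at most $Lr^{1+s}\le La^{s-1}r^2+La^{1+s}$, for any $a>0$. So (6) holds with $\Lambda=2La^{s-1}$ and $\eta=La^{1+s}$. Taking $a=\rho k^{-3/2}$ proves the second claim. ∎

---
**Algorithm 1** Accelerated best response with a threshold

**(S.0):** Set $x:=x_0$ and $k:=\lceil(40LR^{1+s}/\varepsilon)^{2/(1+3s)}\rceil$.

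**(S.1):** In parallel, each player $\nu$ applies $k$ steps of (7) to $\theta_\nu(\cdot,x^{-\nu})$ on
$$S_\nu=\{y\in X_\nu(x^{-\nu}):\|y-x^\nu\|\le2R\},$$
starting from $x^\nu$. Call the result $y^\nu$.

**(S.2):** If $\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\le\varepsilon/2$ for every $\nu$: STOP.

**(S.3):** For one player that violates this inequality, set $x^\nu:=y^\nu$. Return to (S.1).

---

**Theorem 4.2** *For a GPG satisfying A1–A3, Algorithm 1 makes calls only at feasible points. It stops at an ε-equilibrium after at most $(2\Delta/\varepsilon+1)(k+2)$ rounds.*

*Proof* All points generated by (7) lie in $S_\nu$, and only one player moves at a time, so feasibility is preserved. Each move lowers $P$ by more than $\varepsilon/2$. Each iteration takes $k$ rounds for (7) and at most two for the test. This proves the bound on rounds.

By Lemma 4.1, $y^\nu$ is $\varepsilon/2$-optimal on $S_\nu$. It therefore suffices to show that a player who can gain more than $\varepsilon$ can do so within $S_\nu$.

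Let $y^*$ solve (1), and suppose $y^*\notin S_\nu$. Then $R<D$, so $R^2=\varepsilon/\mu$. Along the segment from $x^\nu$ to $y^*$, the objective is nonincreasing and $\mu$-strongly convex. On the initial piece of length $2R$ it therefore drops by at least $\mu(2R)^2/2=2\varepsilon$. ∎

In the range (3), with $c\le1$, we have $I(\varepsilon)\ge1$. Theorem 4.2 thus gives the upper bound in (4).

*Remark 4.1* The players may instead take turns in Gauss-Seidel order and stop after a sweep without a move. The number of calls per player obeys the same bound. For a general forcing function $\sigma$, as in [5], the proof applies with $2\Delta/\varepsilon$ replaced by $\Delta/\inf_{a\ge\varepsilon/2}\sigma(a)$. We claim optimality only for linear $\sigma$.

## 5 The case of N players with black-box constraints

Now let $X=\{x:g_j(x)\le0,\ j=1,\dots,m\}$, where only the sets $D_\nu$ are known. A call by player $\nu$ at a point of $\mathcal D=\prod_\nu D_\nu$ also returns all $g_j$ and $\nabla_\nu g_j$. An example of such a nonconvex $X$ is given by bounds on expected costs under independent mixed strategies.

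A player's feasible set may have no Slater point, and the known multiplier-based guarantees for (1) then do not apply. We use a logarithmic barrier, as in [7], but only to maintain a small margin of feasibility. Progress comes from long accelerated moves.

**A4** The potential is exact, and the sets $D_\nu$ are compact and convex. The functions $\theta_\nu,g_j$ are continuously differentiable on $\mathcal D$. For every $\nu$, they are convex in $x^\nu$ and their partial gradients with respect to $x^\nu$ are Lipschitz in $x^\nu$. Units are chosen so that these Lipschitz constants, the norms of these partial gradients, $|g_j|$ and $\operatorname{diam}D_\nu$ are all at most 1.

**A5** There is $\kappa\in(0,1]$ such that for each feasible $x$ some $y\in\mathcal D$ satisfies $\langle\nabla g_j(x),y-x\rangle\le-\kappa$ for all $j$ with $g_j(x)\ge-\kappa$.

By compactness, A5 holds for some $\kappa$ whenever the Mangasarian–Fromovitz condition relative to $\mathcal D$ holds at every feasible point. It concerns joint directions and need not hold for any single player.

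Define

$$r(x)=\min_j(-g_j(x)),\qquad \eta=\frac{\varepsilon}{16m},\qquad r_0=\frac{\kappa\eta}{4N},\qquad \Phi=P-\eta\sum_j\log(-g_j).$$

Since the potential is exact, player $\nu$ obtains $\nabla_\nu\Phi$ from one call.

---
**Algorithm 2** Accelerated best response with recentering

**(S.0):** Set $x:=x_0$, $k:=\lceil16\sqrt{mN/(\kappa\varepsilon)}\rceil$ and $\lambda:=\kappa/(14mN)$.

**(S.1):** If $r(x)\ge r_0$, go to (S.2). Otherwise each player finds $y^\nu\in D_\nu$ minimizing $\langle\nabla_\nu\Phi(x),y^\nu-x^\nu\rangle$. A player with the smallest value sets $x^\nu:=x^\nu+\lambda r(x)(y^\nu-x^\nu)$. Repeat (S.1).

**(S.2):** Each player applies $k$ steps of (7), on $D_\nu$, to
$$\varphi^\nu(y)=\max\Big\{\theta_\nu(y,x^{-\nu})-\theta_\nu(x)+\varepsilon,\ \frac{\varepsilon}{r_0}\max_jg_j(y,x^{-\nu})\Big\}.$$
The model is the maximum of the linearized pieces, and $\Lambda=\varepsilon/r_0$. Call the result $y^\nu$.

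**(S.3):** If $\varphi^\nu(y^\nu)>\varepsilon/2$ for every $\nu$: STOP. Otherwise one player with $\varphi^\nu(y^\nu)\le\varepsilon/2$ sets $x^\nu:=(x^\nu+y^\nu)/2$. Return to (S.1).

---

**Theorem 5.1** *Assume A3–A5, $r(x_0)>0$ and $0<\varepsilon\le\kappa$. Put $\Delta'=\Delta+\varepsilon\log(1/r(x_0))$. Every iterate $x$ of Algorithm 2 is strictly feasible, and the algorithm stops at an ε-equilibrium after*

$$O\Big(\Big(1+\frac{\Delta'}{\varepsilon}\Big)\Big(\sqrt{\frac{mN}{\kappa\varepsilon}}+\frac{m^2N^2}{\kappa^2}\Big)\Big)$$

*rounds. The implied constant is absolute.*

*Proof* At strictly feasible points we have $\Phi\ge P$, because $|g_j|\le1$. Hence $\Phi$ can decrease by at most $\Delta'$ in total.

Consider a move in (S.1), with $r=r(x)<r_0$, and take $y$ from A5. Constraints with $g_j(x)\ge-\kappa$ contribute negatively to the derivative of $\Phi$ in the direction $y-x$, and one of them has slack $r$. Therefore

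$$\sum_\nu\langle\nabla_\nu\Phi(x),y^\nu-x^\nu\rangle\le N+\frac{\eta mN}{\kappa}-\frac{\eta\kappa}{r}\le2N-\frac{\eta\kappa}{r}\le-\frac{\eta\kappa}{2r}.$$

The selected player's directional derivative is thus at most $-\eta\kappa/(2Nr)$. All slacks stay at least $r/2$ during the move. Along it, the directional derivative is Lipschitz with constant at most

$$1+\eta m(2/r+4/r^2)\le7\eta m/r^2,$$

where we used $r\le\eta\le1$. It follows that $\Phi$ drops by at least

$$\frac{\lambda\eta\kappa}{2N}-\frac72\lambda^2\eta m=\frac{\kappa^2\varepsilon}{896\,m^2N^2}.$$

Each such move costs one round.

In (S.2) we have $\Lambda=64mN/\kappa\ge1$, and (6) holds with no additive error. By Lemma 4.1, $\varphi^\nu(y^\nu)\le\min\varphi^\nu+\varepsilon/2$. If the algorithm stops, then $\min\varphi^\nu>0$ for every $\nu$. No feasible deviation then gains $\varepsilon$, so $x$ is an ε-equilibrium.

Otherwise, the selected $y^\nu$ lowers $\theta_\nu$ by at least $\varepsilon/2$ and satisfies $g_j(y^\nu,x^{-\nu})\le r_0/2\le-g_j(x)/2$ for all $j$. By convexity, the new iterate $x^+$ satisfies

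$$P(x^+)\le P(x)-\varepsilon/4,\qquad g_j(x^+)\le g_j(x)/4<0.$$

The barrier rises by at most $\eta m\log4\le\varepsilon/8$. So $\Phi$ drops by at least $\varepsilon/8$, at a cost of at most $k+2$ rounds. Adding the costs of the two kinds of move and of the final test gives the result. ∎

*Remark 5.1* The trial points in (S.2) lie in $\mathcal D$ but may violate the shared constraints. The method of [7] evaluates only at feasible points, and we do not claim the improved rate under that restriction.

## 6 The case of two players: lower bounds

In this section both players minimize the same function. Dummy players extend the results to any $N\ge2$. The letter $C$ denotes absolute constants.

### 6.1 The game

We use three scalar functions:

$$h(a)=\int_0^a\min\{1,\max\{0,v\}\}\,dv,\qquad \Theta(a)=h(a-1)-h(a-3),$$

$$\Psi(a)=\begin{cases}0,&a\le2,\\3(a-2)^2-2(a-2)^3,&2\le a\le3,\\1,&a\ge3.\end{cases}$$

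All three have Lipschitz derivatives. We have $0\le\Theta\le2$, $0\le\Theta'\le1$ and $0\le\Psi'\le3/2$. Moreover, $\Theta=0$ on $(-\infty,1]$ and $\Theta'=1$ on $[2,3]$.

Fix integers $M,\ell\ge1$, the number of stages and the length of each convex problem. Put $b_i=\sqrt\ell$ for $i<\ell$, and $b_\ell=1$. With $\Sigma$ the unit simplex of $\mathbb R^\ell$, define the convex function

$$f(v)=\max_{\pi\in\Sigma}\Big\{-\sum_{i=1}^\ell\pi_i\Big(b_iv_i+\frac i\ell\Big)-\frac{\|\pi\|^2}{4\ell}\Big\}.\tag{8}$$

The maximizer is the projection of $\big(-2\ell(b_iv_i+i/\ell)\big)_i$ onto $\Sigma$, and $\nabla f=-(b_i\pi_i)_i$. Hence

$$\|\nabla f\|\le\sqrt\ell,\qquad \nabla f\text{ is }2\ell^2\text{-Lipschitz}.\tag{9}$$

For $t=(t_1,\dots,t_M)\in(\mathbb R^\ell)^M$ and $z\in\mathbb R^M$, set

$$\begin{aligned}
p_j&=8\big(\Psi(z_{j-1})-\Psi(z_j)\big)-1+f(t_j),\\
q_j&=t_{j,\ell}-1-z_j,\\
r_j&=4\Psi(z_{j+1})-1-z_j,
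\end{aligned}$$

with the conventions $\Psi(z_0)=1$ and $\Psi(z_{M+1})=0$. Writing $p_+$ for the componentwise positive part, define

$$E(t,z)=50\,h(\|p_+\|)+\sum_{j=1}^M\big[h(q_j)+h(r_j)-610\,\Theta(z_j)\big].\tag{10}$$

The variable $z_j$ records whether stage $j$ is finished. The term with $p_j$ poses the convex problem of that stage, and the term with $q_j$ raises $z_j$ once it is solved. The term with $r_j$ fills holes in the record, while $\Theta$ drives $z_j$ out of the ambiguous interval $[2,3]$.

The gradient of $h(\|p_+\|)$ with respect to $p$ is $\lambda=p_+/\max\{1,\|p_+\|\}$. It is a nonexpansive function of $p$, with $\lambda\ge0$ and $\|\lambda\|\le1$. With $\lambda_{M+1}=0$ and $h'(r_0)=0$, we have

$$\frac{\partial E}{\partial z_j}=\Psi'(z_j)\big[400(\lambda_{j+1}-\lambda_j)+4h'(r_{j-1})\big]-h'(q_j)-h'(r_j)-610\,\Theta'(z_j).\tag{11}$$

The first term has absolute value at most 606. In particular, $\|\nabla_zE\|\le1250\sqrt M$.

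**Lemma 6.1** *The function $E$ is convex in $t$. For two points $(t,z)$ and $(t',z')$, let $a=\|t-t'\|$, $b=\|z-z'\|$ and $v=\min\{1,\sqrt\ell\,a+b\}$. Then*

$$\begin{aligned}
\|\nabla_zE(t,z)-\nabla_zE(t',z')\|&\le C(a+b+v),\\
\|\nabla_tE(t,z)-\nabla_tE(t',z')\|&\le C\big(a+b+\sqrt\ell\,v+\min\{\sqrt\ell,\ell^2a\}\big).
\end{aligned}$$

*Proof* The function $h(\|p_+\|)$ is convex and nondecreasing in each $p_j$. As a function of $t$, each $p_j$ is convex and each $q_j$ is affine. This proves convexity.

Each of the functions $h(q_j)$, $h(r_j)$ and $\Theta(z_j)$ involves at most two variables and has a $C$-Lipschitz gradient. Each variable occurs in at most four of them. So the sum in (10) contributes at most $C(a+b)$ to both estimates.

For the first term of (10), (9) gives $\|p-p'\|\le\sqrt\ell\,a+24b$, whence $\|\lambda-\lambda'\|\le24v$. The $z_j$-derivative of this term is $400\Psi'(z_j)(\lambda_{j+1}-\lambda_j)$. Its $z$-gradient therefore changes by at most $C(b+v)$.

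Its $t_j$-gradient is $50\lambda_j\nabla f(t_j)$. Write the change in $\lambda_j\nabla f(t_j)$ as

$$(\lambda_j-\lambda_j')\nabla f(t_j)+\lambda'_j\big(\nabla f(t_j)-\nabla f(t'_j)\big).$$

By (9), the first summands form a vector of norm at most $24\sqrt\ell\,v$. Since $\|\lambda'\|\le1$, the second summands form a vector of norm at most $2\min\{\sqrt\ell,\ell^2a\}$. ∎

By Lemma 6.1 we can fix an absolute constant $K\ge1$ such that $\nabla_zE(t,\cdot)$ is $(K-1)$-Lipschitz.

Arrange the $T=M(\ell+1)$ arguments of $E$ in the order

$$t_{1,1},\dots,t_{1,\ell},\,z_1,\ t_{2,1},\dots,t_{2,\ell},\,z_2,\ \dots,\ z_M .$$

Let $u_1,\dots,u_T\in\mathbb R^d$ be orthonormal. Given $\xi,\zeta\in\mathbb R^d$, assign to position $k$ the value $\langle u_k,\xi\rangle$ if it holds a $t$-variable, and $\langle u_k,\zeta\rangle$ if it holds a $z$-variable. The common objective is

$$H(\xi,\omega,\zeta)=E(t,z)+\tfrac12\|\xi\|^2+\tfrac18\|\zeta\|^2+\tfrac K2\|\zeta-\omega\|^2 .\tag{12}$$

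Player 1 controls $(\xi,\omega)\in\mathbb R^{2d}$ and player 2 controls $\zeta$. The private constraints are

$$\|\xi\|\le10,\qquad\|\omega\|\le\rho,\qquad\|\zeta\|\le\rho,\qquad\text{where }\rho=5000\sqrt M.$$

The shared constraint is

$$\|\zeta-\omega\|\le2.\tag{13}$$

All the lemmas below hold both with and without (13).

The function $H$ is 1-strongly convex for each player, and $\nabla_\zeta H$ is $2K$-Lipschitz in $\zeta$. Since $0\le H(0)\le350$ and $H\ge-1220M$, we also have

$$H(0)-\inf H\le1570M.\tag{14}$$

### 6.2 Every approximate equilibrium completes all stages

**Lemma 6.2** *Let $\gamma=1/(1024K)$. At every $\gamma$-equilibrium of the game (12), we have $z_M>3$.*

*Proof* **Step 1: near-stationarity in $z$.** Player 1 can set $\omega=\zeta$, so $\frac K2\|\zeta-\omega\|^2\le\gamma$. Hence $K\|\zeta-\omega\|\le1/16$.

Let $g=\nabla_\zeta H$. The point

$$\zeta-\frac g{2K}=\Big(\frac12-\frac1{8K}\Big)\zeta+\frac\omega2-\frac{\nabla_\zeta E}{2K}$$

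has norm at most $\rho$, because $\|\nabla_\zeta E\|\le\rho/4$. Thus a move in the direction $-g$ of length $\min\{1,\|g\|/(2K)\}$ respects the private constraint. It also respects (13).

This move gains at least $\min\{\|g\|/2,\|g\|^2/(4K)\}$, which forces $\|g\|\le1/16$. Subtracting $K(\zeta-\omega)$ from $g$ and taking components, we obtain

$$\Big|\frac{z_j}4+\frac{\partial E}{\partial z_j}\Big|\le\frac18\qquad(j=1,\dots,M).\tag{15}$$

**Step 2: the form of the record.** If $z_j\in[2,3]$, then (11) gives

$$z_j/4+\partial E/\partial z_j\le3/4+606-610,$$

contradicting (15). Each index is therefore either *low*, meaning $z_j<2$, or *high*, meaning $z_j>3$.

In both cases $\Psi'(z_j)=0$. So (11) and (15) yield

$$0\le h'(q_j)+h'(r_j)\le z_j/4+1/8 .$$

Consequently,

$$z_j\ge-\tfrac12\ \text{ for all }j,\qquad q_j<1\text{ and }r_j<1\ \text{ for low }j.\tag{16}$$

A low index $j$ cannot be followed by a high one, since that would give $r_j=3-z_j>1$.

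**Step 3: an unfinished stage gives a profitable deviation.** Suppose that $M$ is low, and let $J$ be the first low index. By Step 2,

$$p_J=7+f(t_J),\qquad p_j=-1+f(t_j)\quad(j\ne J).$$

From $q_J<1$ and $z_J<2$ we get $t_{J,\ell}<4$. Taking the last vertex of $\Sigma$ in (8) gives $f(t_J)>-21/4$, so $p_J>7/4$. The part of $H$ that depends on $\xi$ is

$$50\,h(\|p_+\|)+\sum_jh(q_j)+\tfrac12\|\xi\|^2,\tag{17}$$

and it exceeds $50\,h(7/4)=62.5$.

Let $\xi^*$ be the vector in the span of the directions of $t_J$ whose coordinates are $t^*_{J,i}=7/b_i$. Then $\|\xi^*\|^2\le98$, so replacing $\xi$ by $\xi^*$ is feasible. Since $f(t_J^*)\le-7$ and $f(0)\le0$, all $p_j$ become nonpositive. By (16), $h(q_j)$ becomes zero for $j\ne J$, and $h(q_J)$ becomes at most $h(6.5)=6$.

The value of (17) at $\xi^*$ is therefore at most $6+49=55$. Player 1 gains more than $7>\gamma$, a contradiction. ∎

### 6.3 The directions must be discovered in order

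Put $\vartheta=1/(4\ell^{3/2})$. Let $O_k$ be the open set of points at which all arguments of $E$ in positions $k,\dots,T$ have absolute value less than $\vartheta$. Let $H_k$ be obtained from $H$ by setting the arguments of $E$ in positions after $k$ to zero.

The function $H_k$ involves only $u_1,\dots,u_k$. It is strongly convex for each player, for the same reasons as $H$.

**Lemma 6.3** *We have $H=H_k$ on $O_k$.*

*Proof* We first examine (8). Write $y_i=-b_iv_i-i/\ell$. The optimality conditions show that $\pi_{i'}>0$ implies $y_{i'}>y_i-1/(2\ell)$ for every $i$. If $|v_i|,\dots,|v_\ell|<\vartheta$, then

$$y_i-y_{i'}>1/\ell-2\sqrt\ell\,\vartheta=1/(2\ell)\qquad(i'>i).$$

Thus $\pi_{i'}=0$ for $i'>i$, and on this set $f$ depends only on $v_1,\dots,v_i$. Also, $f(v)<0$ if all coordinates of $v$ are smaller than $\vartheta$ in absolute value.

Let position $k$ belong to stage $j$. On $O_k$, both $\Psi$ and $\Theta$ vanish at $z_j,\dots,z_M$. For $j'>j$, the numbers $p_{j'},q_{j'},r_{j'}$ are negative. Hence $E$ does not depend on the variables of later stages. This settles the case where position $k$ holds $z_j$.

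If position $k$ holds $t_{j,i}$, then also $q_j<0$ and $r_j<0$, and $f(t_j)$ depends only on $t_{j,1},\dots,t_{j,i}$. This settles the remaining case. ∎

Now draw the orthonormal frame $(u_1,\dots,u_T)$ uniformly at random. Call a point *$k$-blind* if

$$|\langle u_i,\xi\rangle|,\ |\langle u_i,\omega\rangle|,\ |\langle u_i,\zeta\rangle|<\vartheta\qquad\text{for all }i\ge k.$$

Such a point belongs to $O_k$. The next lemma is a version of the standard argument of [3, 10, 16].

**Lemma 6.4** *Let $1=k_1<\dots<k_n\le T$. Suppose that, for each $i<n$, the oracle's answer at $k_i$-blind points agrees with a function of the query and of $u_1,\dots,u_{k_{i+1}-1}$ alone. Suppose also that*

$$d\ge T+2\rho^2\vartheta^{-2}\log(600BT^2).\tag{18}$$

*Then an algorithm using at most $n-1$ rounds of $B$ calls outputs a $\gamma$-equilibrium with probability at most $1/100$.*

*Proof* Fix the algorithm's random seed. We may assume that it uses exactly $n-1$ rounds and that its output is feasible. Regard the output as a query in round $n$.

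Consider a surrogate run, in which round $i<n$ is always answered by the function in the hypothesis. In this run, the queries of round $i$ depend only on $u_1,\dots,u_{k_i-1}$. Conditionally on these vectors, each later vector of the frame is uniform on the unit sphere of a subspace of dimension at least $d-T$.

If $u$ is uniform on the unit sphere of $\mathbb R^{d'}$ and $\|w\|\le\rho$, then

$$\Pr\big(|\langle u,w\rangle|\ge\vartheta\big)\le2\exp\big(-d'\vartheta^2/(2\rho^2)\big);$$

see [2, Lemma 2.2]. There are at most $3BT^2$ inner products to control. By (18), with probability at least $99/100$, every query of every round $i$ is $k_i$-blind.

On this event the true and surrogate runs coincide, by induction on the rounds. The output then has $|z_M|<\vartheta$. By Lemma 6.2 it is not a $\gamma$-equilibrium. ∎

### 6.4 The main theorem

Besides first-order calls, we consider *best-response calls*. Given $x$ and any $\tau\ge0$, such a call also returns, for each player, the exact solution of

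$$\min_{y\in X_\nu(x^{-\nu})}\ \theta_\nu(y,x^{-\nu})+\tau\|y-x^\nu\|^2$$

and its value. These are the subproblems used in [5].

**Theorem 6.5** *There is an absolute constant $c\in(0,1]$ with the following property. Let $s\in[0,1]$, $L,D,\Delta>0$ and $B\ge1$, and let $\varepsilon,\mu$ satisfy (3). Then there are a fixed compact convex feasible set, a fixed starting point, and a random $C^1$ function $P$ such that the two-player game $\theta_1=\theta_2=P$ always satisfies A1–A3, and the following statements hold.*

*(i) Any algorithm using fewer than $c(\Delta/\varepsilon)I(\varepsilon)$ rounds of $B$ first-order calls finds an ε-equilibrium with probability at most $1/100$.*

*(ii) The same is true of any algorithm using fewer than $c\Delta/\varepsilon$ rounds of $B$ best-response calls.*

*(iii) If $\Delta\le LD^{1+s}$, the game can be chosen without shared constraints, and with the full gradient $\nabla P$ Hölder continuous, with constant $L$ and exponent $s$, on the whole feasible set.*

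*The dimension is bounded by a polynomial in $\Delta/\varepsilon$, $I(\varepsilon)$ and $\log(2B)$.*

*Proof* Rescaling variables and values, we may assume $L=D=1$. Then $\varepsilon/R^2=\max\{\varepsilon,\mu\}\le c$. Put

$$\delta=\varepsilon/\gamma,\qquad \alpha=R/40,\qquad x^1=(\alpha\xi,\beta\omega),\qquad x^2=\beta\zeta,\qquad P(x)=\delta H(\xi,\omega,\zeta),$$

where $0<\beta\le\alpha$ is chosen below. Take $x_0=0$. The ε-equilibria of $P$ correspond exactly to the $\gamma$-equilibria of $H$.

**Smoothness.** Let $\Lambda=\max\{\sqrt\ell/\alpha,1/\beta\}$. For $0<r=\|x-x'\|\le1$, Lemma 6.1 and the chain rule give

$$\|\nabla P(x)-\nabla P(x')\|\le C\delta\Big[\frac r{\beta^2}+\Lambda\min\{1,\Lambda r\}+\frac{\sqrt\ell}{\alpha}\min\Big\{1,\frac{\ell^{3/2}r}{\alpha}\Big\}\Big].$$

The quadratic terms of (12) are included in the first summand. We now use $r\le r^s$, $\min\{1,a\}\le a^s$, and

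$$\Lambda^{1+s}\le\beta^{-2}+\ell^{(1+3s)/2}\alpha^{-1-s}.$$

They give, for an absolute constant $C_1\ge1$,

$$\|\nabla P(x)-\nabla P(x')\|\le C_1\delta\Big[\frac1{\beta^2}+\frac{\ell^{(1+3s)/2}}{\alpha^{1+s}}\Big]r^s.\tag{19}$$

**Choice of parameters.** Set

$$\beta^2=2C_1\delta,\qquad \ell=\Big\lfloor\Big(\frac{\alpha^{1+s}}{\beta^2}\Big)^{2/(1+3s)}\Big\rfloor,\qquad M=\Big\lfloor\frac{\Delta}{10^9C_1\delta}\Big\rfloor .$$

If $c\le\gamma/(10^9C_1)$, then $M\ge1$ and $\beta\le\alpha$. Since $\alpha^{1+s}\ge\alpha^2\ge\beta^2$, we also have $\ell\ge1$. With these choices the right side of (19) is at most $r^s$.

Under (13), each player's feasible set has diameter at most $20\alpha+4\beta<1$. Each objective is strongly convex in the player's own variables, with modulus at least $\delta/\alpha^2\ge\varepsilon/R^2\ge\mu$. Thus A1 and A2 hold. By (14), $P(0)-\inf P\le1570\,\delta M\le\Delta$, which is A3.

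If $\Delta\le1$, then

$$(\beta\rho)^2=5\cdot10^7C_1\delta M\le1/20 .$$

Each of the three scaled balls then has radius at most $1/4$, so their product has diameter less than 1. We can therefore drop (13), and (19) applies to all pairs of feasible points. This proves (iii).

Finally, take $d$ to be the least integer satisfying (18). Then $d=O(M\ell^3\log(2BT))$, with $M\le\Delta/\varepsilon$ and $\ell\le I(\varepsilon)$.

**Proof of (i).** At a $k$-blind point, Lemma 6.3 shows that the value and gradient of $H$ are those of $H_k$. Lemma 6.4 thus applies with $k_i=i$ and $n=T$. Moreover,

$$T=M(\ell+1)\ge\frac{\Delta}{2\cdot10^9C_1\delta}\Big(\frac{\alpha^{1+s}}{2C_1\delta}\Big)^{2/(1+3s)}\ge c\,\frac\Delta\varepsilon\,I(\varepsilon)$$

for a sufficiently small absolute $c$, because the exponent lies in $[1/2,2]$.

**Proof of (ii).** Let $k_j=(j-1)(\ell+1)+1$ be the first position of stage $j$, and consider a $k_j$-blind query. Compute a surrogate response by using $H_k$ in place of $H$, with $k=j(\ell+1)$ for player 1 and $k=k_j$ for player 2.

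Consider an argument of $E$ that is controlled by the responding player and has position $i>k$. The constraints of that player are balls whose intersection has nonempty interior, so the KKT conditions hold. In the direction $u_i$, the term coming from $E$ contributes nothing to these conditions. All other terms, including the constraints and the regularization, are nonnegative multiples of squared distances to $0$ or to one of the query vectors $\xi,\omega,\zeta$.

The new value of this argument is therefore a convex combination of $0$ and of the inner products of those vectors with $u_i$. Its absolute value is less than $\vartheta$. The arguments controlled by the other player are unchanged, and position $k$ is one of them. Hence the new profile lies in $O_k$.

By Lemma 6.3, $H=H_k$ near that profile. The surrogate response is thus a local minimizer of the true subproblem. By strong convexity it is the true response, and it has the same value.

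The whole answer therefore agrees with a function of the query and of $u_1,\dots,u_{j(\ell+1)}$. Lemma 6.4 applies with $n=M$, and $M\ge c\Delta/\varepsilon$ for small enough $c$. ∎

Theorems 4.2 and 6.5 together prove (4). We record two consequences. The first shows that the order of the stationarity bound in [3] persists within our class, so that stationarity is strictly harder than equilibrium.

**Corollary 6.6** *Let $\Delta\le LD^2$ and $0<\varrho^2\le2c^2L\Delta$. Consider two-player exact potential games without shared constraints that satisfy A1–A3 with $s=1$ and have an $L$-Lipschitz full gradient. In sufficiently high dimension, finding a point with $\operatorname{res}(x)\le\varrho$ with probability greater than $1/100$ requires at least $2c^2L\Delta/\varrho^2$ rounds in the worst case.*

*Proof* Apply Theorem 6.5(i) and (iii) with $\mu=cL$ and $\varepsilon=\varrho^2/(2\mu)$. By (5), such a point is an ε-equilibrium, and $I(\varepsilon)\ge1$. ∎

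The second shows that the exponent in Theorem 5.1 is optimal even when the players interact only through a constraint.

**Corollary 6.7** *In the setting of Theorem 5.1, the dimension-free complexity is $\Omega(\varepsilon^{-3/2})$. This holds already for two players with known linear objectives and one shared constraint, with $\Delta$, $1/\kappa$ and $1/r(x_0)$ bounded by absolute constants.*

*Proof* Take $P$ from Theorem 6.5(iii), with $s=L=D=\Delta=1$ and $\mu=0$. For small $\varepsilon$,

$$|P(0)|\le350\delta\le1,\qquad \|\nabla P(0)\|\le50\delta\sqrt\ell/\alpha\le50\delta/\beta\le1 .$$

The domain has diameter less than 1, so $|P|\le3$ and $\|\nabla P\|\le2$ on it.

Give player $\nu$ an extra variable $a_\nu\in[-5,2]$ and the objective $a_\nu$. Impose the shared constraint

$$g=P(x)-a_1-a_2\le0 .$$

This game has the exact potential $a_1+a_2$. The starting point $x=0$, $a=(2,2)$ has slack at least 1. Whenever $g\ge-1/2$, the derivative of $g$ towards $a=(2,2)$ equals $P-g-4\le-1/2$. Thus A3–A5 hold after rescaling by absolute constants.

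Suppose that, at a feasible point, player 1 can lower $P$ by more than $\varepsilon$ by choosing $y$. Then $a_1'=P(y,x^2)-a_2$ lies in $[-5,a_1-\varepsilon)$. So $(y,a_1')$ is a feasible deviation that gains more than $\varepsilon$. The same holds for player 2.

Every ε-equilibrium of the new game therefore gives one for $P$. A call to $g$ is equivalent to a call to $P$, so Theorem 6.5(i) applies. ∎

*Remark 6.1* For a jointly smooth potential, shared constraints are what allow the lower bound to hold for arbitrarily large $\Delta$. On a product of two convex sets of diameter $D$, with $\nabla P$ being $L$-Lipschitz, minimizing one linearization of $P$ already gives a point within $2LD^2$ of its minimum value. Under (13), each player's feasible set is small while the joint feasible set can be arbitrarily large, and this shortcut is lost.
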